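# Inhomogeneous Polynomial Optimization Over Convex Sets: A Parity and Difference-Body Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study polynomial-time algorithms that approximately maximize an inhomogeneous polynomial of fixed degree $d\ge3$ over a convex set in $\mathbb R^n$, with quality measured relative to the range of the objective. Over the Euclidean ball we obtain the ratio $\Omega((\log n/n)^{\lfloor d/2\rfloor-1})$. For every odd $d$ this improves the ratio that follows from the work of He, Li and Zhang and of So by a factor of order $\sqrt{n/\log n}$; for even $d$ the ratio is unchanged. For cubic polynomials our ratio is $1/2$ in every dimension, and no deterministic polynomial-time algorithm attains a larger constant under the Exponential Time Hypothesis. Over an intersection of $m$ co-centered ellipsoids, a randomized algorithm attains $\Omega(n^{-(\lfloor d/2\rfloor-1)}/\log(2m))$. For a convex body given by a linear optimization oracle, we lower the exponent of $1/n$ from $(3d-2)/2$ to $d-1$. For a polytope given by $m$ inequalities, or a linear image of one, we attain $\Omega((n^3\log m)^{-(d-1)/4})$. Finally, if computation is free and the number of oracle calls is polynomial, the best ratio for convex bodies is $n^{-d/2}$ up to logarithmic factors.

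**Keywords:** polynomial optimization, approximation algorithm, inhomogeneous polynomial, difference body, oracle complexity.

**Mathematics Subject Classification:** 90C26, 90C59, 68W25, 52A27.

# 1 Introduction

This paper concerns the model

$$(G)\qquad \max\ p(x)\quad\text{s.t.}\quad x\in S,$$

where $p$ is a polynomial of fixed degree $d$, not necessarily homogeneous, and $S\subseteq\mathbb R^n$ is convex and compact. A trust-region step for a third-order Taylor model has this form, with $S$ a ball. So does portfolio selection with higher moments, with $S$ a polytope. The problem is NP-hard already for cubic forms on the ball [20]. The sum of squares hierarchy [18] supplies convergent bounds, but its cost grows quickly with the level. It is therefore natural to ask how good a feasible point can be found in polynomial time.

For quadratic forms over $m$ co-centered ellipsoids, Nemirovski, Roos and Terlaky [19] obtained a ratio of order $1/\log m$. For forms of degree $d$ on the sphere, He, Li and Zhang [10] obtained $\Omega(n^{-(d-2)/2})$ by multilinear relaxation, and So [21] improved this to $\Omega((\log n/n)^{(d-2)/2})$. Trade-offs between running time and accuracy were later developed in [3, 13, 14]. In polynomial time they retain the exponent $(d-2)/2$; see [7] for a recent account. Better exponents are known for special objectives, such as forms with nonnegative coefficients [3] and sums of even powers of linear forms [12].

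The work closest to ours is that of He, Li and Zhang [11], who treated arbitrary inhomogeneous objectives by homogenization. Their main theorem gives the relative ratio $\Omega(n^{-(d-2)/2})$ on the ball, and they note that So's logarithmic gain carries over. They extend the theorem to co-centered ellipsoids and to convex sets with a computable Löwner–John ellipsoid. Table 1 compares those guarantees with ours.

**Table 1.** Relative ratios for fixed $d\ge3$. Except for the entry $1/2$, factors depending only on $d$ are omitted.

| Constraint set | From [11, 21] | This paper |
|---|---|---|
| Ball, $d=3$ | $(\log n/n)^{1/2}$ | $1/2$ |
| Ball, odd $d\ge5$ | $(\log n/n)^{(d-2)/2}$ | $(\log n/n)^{(d-3)/2}$ |
| $m\ge2$ co-centered ellipsoids (randomized) | $n^{-(d-2)/2}(\log m)^{-(d-1)}$ | $n^{-(\lfloor d/2\rfloor-1)}(\log m)^{-1}$ |
| Convex body | $n^{-d}(\log n/n)^{(d-2)/2}$, given a Löwner–John ellipsoid | $n^{-d/2}(\log n/n)^{(d-2)/2}$, given a linear optimization oracle |
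| Polytope with $m$ inequalities | $n^{-d}(\log n/n)^{(d-2)/2}$ | $(n^3\log m)^{-(d-1)/4}$ |

Two ideas drive these results. First, on a centrally symmetric set the whole odd part of $p$ may be discarded at the price of a factor two. Splitting a polynomial by parity is standard (see e.g. [14]), but estimating $\max|p|$ requires treating both parts. For the relative ratio, the even part suffices. Second, on a set without symmetry we optimize multilinear forms over the difference body $S-S$, which is always symmetric, and return to $S$ by interpolation. We do not improve the ratio on the ball for even $d$.

Section 2 fixes the notation and proves two lemmas used throughout. Section 3 treats the ball and Section 4 treats co-centered ellipsoids. Section 5 covers convex bodies, polytopes, and the limits of the oracle model. Our results are worst-case guarantees, and we report no numerical experiments.

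# 2 Notations, Models, and Two Lemmas

Throughout, $n\ge2$, the polynomial $p$ has degree at most a fixed $d\ge2$, and $k:=\lfloor d/2\rfloor$. Implied constants may depend on $d$. The norm $\|\cdot\|$ is Euclidean. We write $v_{\max}$ and $v_{\min}$ for the maximum and minimum of $p$ on $S$.

**Definition 2.1** *A point $z\in S$ has relative approximation ratio $\tau\in(0,1]$ if*
$$p(z)-v_{\min}\ge\tau\,(v_{\max}-v_{\min}).$$

We describe algorithms in real arithmetic. Eigenvalue decompositions and linear programs count as polynomial-time operations, as does solving an explicit semidefinite or determinant maximization problem to a prescribed duality gap.

The *difference body* of $S$ is $D:=S-S$. A vector $h\in D$ is *certified* if it is stored together with $x,y\in S$ such that $h=x-y$. Negatives and convex combinations of certified vectors are certified. For a vector $\theta$ and a $j$-linear form $F$, put
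$$\omega(\theta):=\max_{h\in D}\theta^Th,\qquad \|F\|_D:=\max_{h^1,\dots,h^j\in D}|F(h^1,\dots,h^j)|.$$
Given $c\in S$, Taylor expansion defines symmetric $j$-linear forms $F_j$ by
$$p(c+h)=p(c)+\sum_{j=1}^dF_j(h,\dots,h).\tag{1}$$

Our first lemma takes the place of the homogenization and polarization steps of [11]. It uses only convex combinations, taken from a regular grid on a simplex as in [17], so it needs no symmetry of $S$.

**Lemma 2.2** *Let $S$ be convex and compact, and let $c\in S$ be given. Suppose that for each $j\le d$ we have certified vectors $h^1,\dots,h^j$, depending on $j$, with $|F_j(h^1,\dots,h^j)|\ge\rho\|F_j\|_D$, where $0<\rho\le1$. Then a point of $S$ with relative ratio $\Omega(\rho)$ can be found with $O(1)$ evaluations of $p$.*

*Proof.* Fix $j$ and write $h^i=x^i-y^i$ with $x^i,y^i\in S$. For $r=(s,t)\in\mathbb R^{2j}$ define
$$q(r):=p\Big(c+\frac1d\sum_{i=1}^js_i(x^i-c)+\frac1d\sum_{i=1}^jt_i(y^i-c)\Big).$$
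Let $\Lambda_j$ consist of the nonnegative integer vectors in $\mathbb R^{2j}$ with coordinate sum at most $d$. For $r\in\Lambda_j$ the argument of $p$ lies in $S$. Let $z$ be the best of these points, over all $j$.

Since $\deg q\le d$, Newton's forward difference formula gives
$$q(r)=\sum_{\beta\in\Lambda_j}\Delta^\beta q(0)\prod_{l=1}^{2j}\binom{r_l}{\beta_l}.$$
For $\beta\ne0$, the number $\Delta^\beta q(0)$ is a combination of values of $q$ on $\Lambda_j$ whose coefficients have sum zero and absolute sum at most $2^d$. These values lie in $[v_{\min},p(z)]$, so $|\Delta^\beta q(0)|\le2^d(p(z)-v_{\min})$.

Apply $\prod_{i=1}^j(\partial_{s_i}-\partial_{t_i})$ to both sides at $r=0$. The left side becomes $j!\,d^{-j}F_j(h^1,\dots,h^j)$, and the term $\beta=0$ disappears on the right. Hence $\rho\|F_j\|_D\le C_d(p(z)-v_{\min})$ for a constant $C_d$. As $S-c\subseteq D$, expansion (1) yields
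$$v_{\max}-v_{\min}\le2\sum_{j=1}^d\|F_j\|_D\le\frac{2dC_d}{\rho}\,(p(z)-v_{\min}).\qquad\square$$

The second lemma is the usual volume step of ellipsoidal rounding; cf. Khachiyan [15]. To *update $A$ by $Q$* means to replace $A$ with $(1-\frac1{2n})A+\frac1{2n}Q$.

**Lemma 2.3** *Let $A\succ0$ and $Q\succeq0$ be $n\times n$ matrices with $\operatorname{tr}(A^{-1}Q)>6n$. Updating $A$ by $Q$ at least doubles its determinant.*

*Proof.* The new matrix dominates $(1-\frac1{2n})(A+\frac1{2n}Q)$. We have $(1-\frac1{2n})^n\ge\frac12$, and
$$\det\Big(A+\frac Q{2n}\Big)\ge\Big(1+\frac{\operatorname{tr}(A^{-1}Q)}{2n}\Big)\det A\ge4\det A.\qquad\square$$

# 3 Polynomial Optimization over the Euclidean Ball

We begin with the model
$$(B)\qquad\max\ p(x)\quad\text{s.t.}\quad\|x\|\le1,$$
and first record a limit on what can be achieved. The Exponential Time Hypothesis (ETH) asserts that 3-SAT has no subexponential-time algorithm.

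**Proposition 3.1** *Assume ETH and fix $\epsilon>0$. No deterministic polynomial-time algorithm, in the Turing model, attains relative ratio $1/2+\epsilon$ for Problem $(B)$ with $d=3$.*

*Proof.* Barak et al. [2, Theorems 2.5 and 9.4] proved that, under ETH, the norm $\|A\|_{2\to4}=\max_{\|x\|=1}\|Ax\|_4$ cannot be approximated within any constant factor in polynomial time. Let $A$ have rows $a_i^T$, and consider $p(x,y)=\sum_iy_i(a_i^Tx)^2$ on the ball $\|x\|^2+\|y\|^2\le1$. Then
$$v_{\max}=\|A\|_{2\to4}^2\max_{r^2+s^2\le1}r^2s=\frac2{3\sqrt3}\|A\|_{2\to4}^2,\qquad v_{\min}=-v_{\max}.$$
A point with relative ratio $1/2+\epsilon$ has value in $[2\epsilon v_{\max},v_{\max}]$. This determines $\|A\|_{2\to4}$ within a constant factor. $\square$

The following algorithm reaches this threshold.

**Algorithm 3.2**

*Input:* a polynomial $p$ of degree at most $d$.

1. Form the even part $p_{\rm ev}(x)=\frac12(p(x)+p(-x))$, which has degree at most $2k$.
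2. If $k=1$, write $p_{\rm ev}(x)=p(0)+x^TAx$ with $A$ symmetric. Let $y$ be a unit eigenvector for the largest eigenvalue if that eigenvalue is positive, and let $y=0$ otherwise.
3. If $k\ge2$, expand $p_{\rm ev}$ as in (1) with $c=0$. Apply Theorem 3.5 below to each $F_j$, and obtain $y$ from Lemma 2.2.

*Output:* the point $z\in\{y,-y\}$ with the larger value of $p$.

Our main result on the ball is as follows.

**Theorem 3.3** *For fixed $d\ge2$, Algorithm 3.2 is deterministic, runs in polynomial time, and solves Problem $(B)$ with relative approximation ratio*
$$\tau_B=\begin{cases}1/2,&d\le3,\\[2pt] \Omega\big((\log n/n)^{\lfloor d/2\rfloor-1}\big),&d\ge4.\end{cases}$$

The proof has two steps.

### 3.1 Discarding the odd part

**Lemma 3.4** *Let $S=-S$ be compact. If $y\in S$ has relative ratio $\tau$ for $p_{\rm ev}$, then the better of $y$ and $-y$ has relative ratio $\tau/2$ for $p$.*

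*Proof.* Adding a constant to $p$ changes neither ratio, so assume $v_{\min}=0$. Then $p(-x)\ge0$ on $S$, and hence $p_{\rm ev}(x)\ge p(x)/2\ge0$ on $S$. Therefore
$$\max\{p(y),p(-y)\}\ge p_{\rm ev}(y)\ge\tau\max_Sp_{\rm ev}+(1-\tau)\min_Sp_{\rm ev}\ge\frac\tau2\,v_{\max}.\qquad\square$$

Thus, on any centrally symmetric set, degrees $2k$ and $2k+1$ have the same relative approximability up to a factor two.

### 3.2 Solving the even model

We quote the following result. Its case $j=2$ is the singular value decomposition.

**Theorem 3.5** (So [21]) *For fixed $j\ge2$, a deterministic polynomial-time algorithm finds, for any $j$-linear form on $\mathbb R^n$, unit vectors at which its value is at least $\Omega((\log n/n)^{(j-2)/2})$ times its maximum over unit vectors.*

*Proof of Theorem 3.3.* If $k=1$, the point $y$ maximizes $p_{\rm ev}$ on the ball, and Lemma 3.4 gives the ratio $1/2$.

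Let $k\ge2$. Only $F_2,F_4,\dots,F_{2k}$ can be nonzero. Here $D$ is the ball of radius two, and a unit vector $x$ gives the certified vector $2x=x-(-x)$. Theorem 3.5 therefore supplies the hypothesis of Lemma 2.2 for $p_{\rm ev}$, with $\rho=\Omega((\log n/n)^{k-1})$. Lemma 3.4 finishes the proof. $\square$

With rational data and $d=3$, an approximate eigenvector gives the ratio $1/2-\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. So $1/2$ is the exact threshold in the Turing model as well, under ETH. The algorithm does not estimate $v_{\max}$, which is why it is consistent with the hardness of approximating the maximum of a cubic form.

# 4 Polynomial Optimization over Co-centered Ellipsoids

We next consider
$$(Q)\qquad\max\ p(x)\quad\text{s.t.}\quad x^TQ_ix\le1,\quad i=1,\dots,m,$$
where $Q_i\succeq0$ and $\sum_iQ_i\succ0$. Let $S$ be the feasible set. As in Khot and Naor [16], we fix all but two arguments of a multilinear form at random. The sampling is arranged so that it costs no logarithmic factor.

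**Algorithm 4.1**

*Input:* $p$, the matrices $Q_i$, and a failure probability $\delta\in(0,1)$.

1. Expand $p_{\rm ev}$ as in (1) with $c=0$.
2. Set $H=\frac1m\sum_iQ_i$. While some $i$ has $\operatorname{tr}(H^{-1}Q_i)>6n$, update $H$ by $Q_i$.
3. For each $j=2,4,\dots,2k$, run $\lceil(18m^2)^{j-2}\ln(2d/\delta)\rceil$ trials and keep the best tuple. A trial draws independent centered Gaussian vectors $\eta^1,\dots,\eta^{j-2}$ with covariance $(96n\ln(3m)H)^{-1}$. If all lie in $S$, it applies Theorem 4.3 to $F_j(\eta^1,\dots,\eta^{j-2},\cdot,\cdot)$ on $S\times S$, with failure probability $\delta/(2d)$. Otherwise it returns the zero tuple.
4. Double the vectors found, and obtain $y$ from Lemma 2.2 applied to $p_{\rm ev}$.

*Output:* the better of $y$ and $-y$.

**Theorem 4.2** *For fixed $d\ge2$, Algorithm 4.1 runs in time polynomial in the input size and $\log(1/\delta)$. With probability at least $1-\delta$, it solves Problem $(Q)$ with relative approximation ratio*
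$$\tau_Q=\Omega\Big(\frac{n^{-(\lfloor d/2\rfloor-1)}}{\log(2m)}\Big).$$

In particular, the ratio for cubic objectives does not depend on $n$. The proof uses one known result and one sampling lemma.

**Theorem 4.3** (Nemirovski, Roos and Terlaky [19]) *Consider maximizing a quadratic form subject to $M\ge2$ constraints $x^TA_ix\le1$, where $A_i\succeq0$ and $\sum_iA_i\succ0$. A randomized polynomial-time algorithm finds, with high probability, a feasible point whose value is $\Omega(1/\log M)$ times the maximum.*

A bilinear form on $S\times S$ is such a problem with $M=2m$.

**Lemma 4.4** *Let $\eta$ be one of the Gaussian vectors of Step 3, and fix $\theta\in\mathbb R^n$. With probability at least $1/(18m^2)$,*
$$\eta\in S\qquad\text{and}\qquad|\theta^T\eta|\ge\frac1{10\sqrt n}\max_{x\in S}\theta^Tx.$$

*Proof.* Put $s=\sqrt{\ln(3m)}\ge1$ and $\xi=4s\eta$, so that $\xi$ has covariance $(6nH)^{-1}$. By Step 2, $\xi^TQ_i\xi$ is distributed as $\sum_l\mu_lg_l^2$, with independent standard normal $g_l$, $\mu_l\ge0$ and $\sum_l\mu_l\le1$. Convexity gives $E\exp(\xi^TQ_i\xi/4)\le E\exp(g_1^2/4)=\sqrt2$. By Markov's inequality and a union bound,
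$$\Pr\{\eta\notin S\}\le\sqrt2\,m\,e^{-4s^2}\le\tfrac14(3m)^{-2}.$$

The matrix $H$ is a convex combination of the $Q_i$, so $x^THx\le1$ on $S$. The standard deviation $\sigma$ of $\theta^T\xi$ is therefore at least $(6n)^{-1/2}\max_S\theta^Tx$. Integrating the normal density over $s\le|g|\le s+1\le2s$ gives
$$\Pr\{|\theta^T\eta|\ge\sigma/4\}\ge\sqrt{2/\pi}\,e^{-2s^2}\ge\tfrac34(3m)^{-2}.$$
Subtract the first probability from the second, and note that $4\sqrt6<10$. $\square$

*Proof of Theorem 4.2.* We always have $H\preceq\sum_iQ_i$. By Lemma 2.3, Step 2 makes at most $n\log_2m$ updates, so the running time is polynomial.

Fix $j$ and a maximizer $(x^1,\dots,x^j)$ of $|F_j|$ on $S^j$. Replace $x^1,\dots,x^{j-2}$ by $\eta^1,\dots,\eta^{j-2}$, one at a time. Conditionally on the earlier samples, $F_j$ is a fixed linear function of the argument being replaced, so Lemma 4.4 applies. Thus, with probability at least $(18m^2)^{-(j-2)}$, all samples are feasible and
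$$|F_j(\eta^1,\dots,\eta^{j-2},x^{j-1},x^j)|\ge(10\sqrt n)^{-(j-2)}\max_{S^j}|F_j|.$$
With probability at least $1-\delta/d$, some trial has this property and its call to Theorem 4.3 succeeds. Since $D=2S$, a union bound over $j$ gives the hypothesis of Lemma 2.2 with $\rho=\Omega(n^{-(k-1)}/\log(2m))$. Now apply Lemma 3.4. $\square$

# 5 Polynomial Optimization over General Convex Sets

We return to Problem $(G)$, where $S$ is now a convex body, that is, a compact convex set with nonempty interior. No symmetry is assumed.

### 5.1 Bodies given by linear optimization

Suppose an oracle returns a maximizer over $S$ of any nonzero linear function. Two calls then give a certified maximizer over $D$.

Awerbuch and Kleinberg [1] showed that, for a compact set spanning $\mathbb R^n$, one can find a *2-approximate barycentric spanner* in polynomial time with $O(n^2\log n)$ such calls. This is a basis drawn from the set in which every point of the set has coordinates in $[-2,2]$. We compute one for $D$ and use it as our coordinate system. Then
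$$\{h:\|h\|_1\le1\}\subseteq D\subseteq[-2,2]^n,\tag{2}$$
and every vector of the left-hand set can be certified.

The algorithm adapts the shallow-cut ellipsoid method [9]. It does not seek an inscribed ellipsoid. It tests only the vectors at which the objective form is large.

**Algorithm 5.1**

*Input:* $p$ and the oracle, in coordinates satisfying (2).

Expand $p$ as in (1) about any $c\in S$. For each $j=1,\dots,d$:

1. Set $H=I/(4n)$.
2. Apply Theorem 3.5, after a change of variables, to $F_j$ on the ellipsoid $\{x:x^THx\le1\}$. Call the resulting vectors $x^1,\dots,x^j$. For $j=1$, maximize exactly.
3. Apply Lemma 5.3 to each $x^i/\sqrt{6n}$. If some call returns a vector $\phi$, update $H$ by $\phi\phi^T$ and go to Step 2. Otherwise keep the certified vectors $x^i/\sqrt{24n}$.

*Output:* the point given by Lemma 2.2.

**Theorem 5.2** *For fixed $d\ge2$ and a convex body given by a linear optimization oracle, Algorithm 5.1 is deterministic, runs in oracle-polynomial time, and has relative approximation ratio*
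$$\tau_G=\Omega\big(n^{-d/2}(\log n/n)^{(d-2)/2}\big).$$
*If Step 2 is solved exactly, without regard to running time, the ratio is $\Omega(n^{-d/2})$ and the number of oracle calls remains polynomial. If $S=-S$, both ratios can be attained with $2\lfloor d/2\rfloor$ in place of $d$.*

Step 3 uses a version of Gilbert's nearest point method [8].

**Lemma 5.3** *Assume (2). Given $h\in\mathbb R^n$, with $O(n^4)$ oracle calls one can either certify $h/2$ or find $\phi$ with $\omega(\phi)=1<\phi^Th$.*

*Proof.* If $\|h\|_\infty>2$, a multiple of a coordinate vector serves as $\phi$. Otherwise start from $g=0$ and repeat the following, with $r=h-g$.

If $\|r\|\le n^{-1/2}$, then $\|r\|_1\le1$, and $h/2=(g+r)/2$ is certified. If not, find a certified $s\in D$ maximizing $r^Ts$. If $r^Ts<r^Th$, return $\phi=r/\omega(r)$.

In the remaining case $r^T(s-g)\ge\|r\|^2$, while $\|s-g\|^2\le16n$. Replace $g$ by $g+\frac{\|r\|^2}{16n}(s-g)$. This lowers $\|r\|^2$ by at least $\|r\|^4/(16n)\ge1/(16n^3)$. Initially $\|r\|^2\le4n$. Hence each replacement is a convex combination, and there are at most $64n^4$ of them. $\square$

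*Proof of Theorem 5.2.* By (2), the initial matrix satisfies
$$h^THh\le1\ \text{ for all }h\in D,\qquad H\preceq nI.$$
Updates preserve both properties. Indeed, $\omega(\phi)=1$ gives $(\phi^Th)^2\le1$ on $D$, and also $\|\phi\|_\infty\le1$ by (2).

When an update occurs, $\phi^Tx^i>\sqrt{6n}$ and $(x^i)^THx^i\le1$, so $\phi^TH^{-1}\phi>6n$. By Lemma 2.3 there are at most $n\log_2(4n^2)$ updates for each $j$.

Let $\rho_j$ be the ratio guaranteed in Step 2. The ellipsoid contains $D$, so at termination the certified vectors give $|F_j|$ a value of at least $(24n)^{-j/2}\rho_j\|F_j\|_D$. Lemma 2.2 now yields the first two claims. For the last, run the algorithm on $p_{\rm ev}$ and use Lemma 3.4. $\square$

### 5.2 Polytopes and their linear images

An explicit description allows a better exponent. Let
$$S=\Pi U,\qquad U=\{u\in\mathbb R^N:a_i^Tu\le b_i,\ i=1,\dots,m\},\tag{3}$$
where $U$ is bounded with nonempty interior and $\Pi\in\mathbb R^{n\times N}$ has rank $n$. Thus $m>N\ge n$. An ordinary polytope is the case $\Pi=I$. Put $\kappa=\sqrt{2\ln(4mn)}$.

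The algorithm builds a short list of vectors of $D$ that approximates the width of $S$ in every direction. It solves one linear optimization problem per inequality in each round. Searches indexed by the rows of the data appear in related forms in [6, 12].

**Algorithm 5.4**

*Input:* $p$ and the description (3).

1. Compute $P_0$, $\Sigma_0$ and the vectors $v_i$ of Lemma 5.6. Set $P=P_0$ and $\Sigma=\Sigma_0$.
2. For each $i$, find a certified $h_i\in D$ maximizing $v_i^T\Sigma^{-1}h$, by linear programming.
3. If some $i$ has $h_i^T\Sigma^{-1}h_i>6n$, add $h_i$ to $P$, update $\Sigma$ by $\Sigma_0+h_ih_i^T$, and go to Step 2.
4. Expand $p$ as in (1) about any $c\in S$. For each $j\le d$, try every choice from $P$ for the first $j-1$ arguments of $F_j$, maximize over $D$ in the last argument, and keep the best tuple.

*Output:* the point given by Lemma 2.2.

**Theorem 5.5** *For fixed $d\ge3$ and $S$ given by (3), Algorithm 5.4 is deterministic, runs in polynomial time, and has relative approximation ratio*
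$$\tau_P=\Omega\big((n^3\log m)^{-(d-1)/4}\big).$$

The starting data come from the inscribed ellipsoid program of Zhen and den Hertog [23] and from Spencer's hyperbolic cosine method [22].

**Lemma 5.6** *In deterministic polynomial time one can find a list $P_0$ of fewer than $2n$ certified vectors, and at most $m$ vectors $v_i$, such that $\Sigma_0:=|P_0|^{-1}\sum_{g\in P_0}gg^T$ is positive definite and*
$$D\subseteq2n\operatorname{conv}\{\pm v_i\},\qquad v_i^T\Sigma_0^{-1}v_i\le(2e\kappa)^2.\tag{4}$$

*Proof.* Consider the convex program in $u^0\in\mathbb R^N$, $X\in\mathbb R^{N\times n}$ and symmetric $Y$:
$$\max\ \ln\det Y\quad\text{s.t.}\quad\Pi X=Y\succ0,\qquad a_i^Tu^0+\|X^Ta_i\|\le b_i\ \ (i\le m).$$
It is strictly feasible and bounded. Writing $W_s=(W+W^T)/2$, its Lagrangian dual minimizes $\sum_i\lambda_ib_i-n-\ln\det W_s$ subject to
$$W_s\succ0,\qquad\|y_i\|\le\lambda_i,\qquad\sum_i\lambda_ia_i=0,\qquad\sum_iy_ia_i^T=W\Pi.$$
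Compute a feasible primal-dual pair with gap at most $\ln2$. Scaling all dual variables so that $\sum_i\lambda_ib_i=n$ does not increase the dual objective. We then have
$$\det(W_sY)\ge\tfrac12,\qquad\sum_i\lambda_i(b_i-a_i^Tu)=n\ \text{ for every }u.\tag{5}$$

For every orthogonal matrix $R$,
$$\operatorname{tr}(WYR)=\sum_ia_i^TXRy_i\le\sum_i\lambda_i\|X^Ta_i\|\le n.$$
So the singular values of $WY$ sum to at most $n$. Their product is at least $1/2$, because $W=W_s^{1/2}(I+K)W_s^{1/2}$ with $K$ skew-symmetric, and $\det(I+K)\ge1$. Any $n-1$ of them have product at most $(n/(n-1))^{n-1}\le e$. Hence the smallest is at least $1/(2e)$.

For $\lambda_i>0$ put $v_i=W^{-1}y_i/\lambda_i$. Then $\|Y^{-1}v_i\|=\|(WY)^{-1}y_i\|/\lambda_i\le2e$. For $u,u'\in U$,
$$\Pi(u-u')=\sum_{i:\lambda_i>0}\lambda_i\,a_i^T(u-u')\,v_i.$$
Since $|a_i^T(u-u')|\le(b_i-a_i^Tu)+(b_i-a_i^Tu')$, the coefficients have absolute sum at most $2n$ by (5). This proves the inclusion in (4).

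Let $n'\in[n,2n)$ be a power of two. Keeping $n$ rows of a Hadamard matrix of order $n'$ gives columns $\sigma^1,\dots,\sigma^{n'}\in\{\pm1\}^n$ with $\sum_l\sigma^l(\sigma^l)^T=n'I$. Let $\circ$ denote the entrywise product. For $X^Ta_i\ne0$, define the unit vectors $r_{il}=\sigma^l\circ X^Ta_i/\|X^Ta_i\|$. For uniform $\xi\in\{\pm1\}^n$,
$$E\sum_{i,l}\cosh(\kappa\,r_{il}^T\xi)\le2mn\,e^{\kappa^2/2}=\tfrac12e^{\kappa^2}.$$
The conditional expectation of each term, given some of the signs, is an explicit product of hyperbolic cosines. We can therefore fix the signs one at a time without increasing the expectation. The resulting $\xi$ has $|r_{il}^T\xi|\le\kappa$ for all $i,l$.

It follows that $u^0+X(\xi\circ\sigma^l)/\kappa\in U$. As $u^0\in U$ too, the vectors $Y(\xi\circ\sigma^l)/\kappa$ are certified. Let $P_0$ be their list. Then $\Sigma_0=Y^2/\kappa^2$, which gives the inequality in (4). $\square$

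*Proof of Theorem 5.5.* At every stage,
$$\Sigma=\Sigma_0+\sum_{g\in P}\mu_g\,gg^T,\qquad\mu_g\ge0,\quad\sum_g\mu_g\le1.\tag{6}$$
By (4), each $g\in D$ satisfies $gg^T\preceq(4en\kappa)^2\Sigma_0$. Thus $\Sigma_0\preceq\Sigma\preceq(1+(4en\kappa)^2)\Sigma_0$, and Lemma 2.3 bounds the number of updates by $O(n\log(n\kappa))$. The size of $P$ and the running time are therefore polynomial.

At termination, (4) and the Cauchy–Schwarz inequality give, for every $h\in D$,
$$h^T\Sigma^{-1}h\le2n\max_i|v_i^T\Sigma^{-1}h|\le2n\max_iv_i^T\Sigma^{-1}h_i\le2n\cdot2e\kappa\cdot\sqrt{6n}\le27\kappa n^{3/2}.$$
By (6), $\theta^T\Sigma\theta\le2\max_{g\in P}(\theta^Tg)^2$ for every $\theta$. Since $(\theta^Th)^2\le(h^T\Sigma^{-1}h)(\theta^T\Sigma\theta)$, we conclude that
$$\omega(\theta)\le\alpha\max_{g\in P}|\theta^Tg|,\qquad\alpha:=8\kappa^{1/2}n^{3/4}.\tag{7}$$

Start from a maximizer of $|F_j|$ on $D^j$. By (7), its first $j-1$ arguments can be replaced by members of $P$, one at a time, each at a loss of at most $\alpha$. Step 4 therefore finds a value of at least $\alpha^{-(j-1)}\|F_j\|_D$. As $\alpha=O((n^3\log m)^{1/4})$, Lemma 2.2 completes the proof. $\square$

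### 5.3 Limits of the oracle model

Finally, we show that the factor $n^{-d/2}$ in Theorem 5.2 is unavoidable, up to logarithms. The proof hides a spike on a ball, a device familiar from lower bounds for computing radii [5]. Related oracle bounds for quadratic forms appear in [4].

**Theorem 5.7** *Fix $d\ge2$ and $a>0$. Suppose a randomized algorithm, with unlimited computation, makes at most $n^a$ calls to the linear optimization oracle. If for every convex body and every polynomial of degree at most $d$ it returns, with probability at least $1/2$, a feasible point with relative ratio $\tau$, then*
$$\tau=O\big((\log n/n)^{d/2}\big).$$
*If the guarantee is required only for bodies with $S=-S$, then $\tau=O((\log n/n)^{\lfloor d/2\rfloor})$. The constants depend on $d$ and $a$.*

*Proof.* Let $n$ be large and let $B$ be the unit ball. We construct a form $p$ of degree $d$ and a random vector $u$ with the following properties, where $C$ and $\gamma$ are positive constants depending only on $d$:

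- (i) $p\le C$ on $B$, and $p(u)\ge1/2$;
- (ii) $p(b+su)\ge-C$ for all $b\in B$ and $s\ge0$;
- (iii) $\Pr\{|\theta^Tu|\ge s\}\le Ce^{-\gamma ns^2}$ for every unit vector $\theta$ and $s>0$.

Recall that a uniform unit vector $\xi\in\mathbb R^r$ satisfies $\Pr\{|\theta^T\xi|\ge s\}\le2e^{-rs^2/2}$ when $\|\theta\|\le1$. For even $d$, take $p(v)=\|v\|^d$ and $u$ uniform on the sphere.

For odd $d$, let $r=\lfloor n/3\rfloor$. Choose a trilinear form $T$ on $\mathbb R^r$ with coefficients $\pm r^{-1/2}$ and $|T|\le10$ on unit vectors. To see that one exists, take random signs and a $1/6$-net of the sphere with at most $13^r$ points. By Hoeffding's inequality, $|T|$ exceeds $5$ on some triple of net points with probability at most $2\cdot13^{3r}e^{-25r/2}<1$. The maximum over all unit triples is at most twice the maximum over the net.

Write $v=(x,y,z,v')$ with $x,y,z\in\mathbb R^r$, and set $p(v)=\|v\|^{d-3}T(x,y,z)$. Draw independent uniform unit vectors $\xi,\eta\in\mathbb R^r$, and let $\zeta$ be the vector representing $T(\xi,\eta,\cdot)$. Then $\|\zeta\|\le10$ and $E\|\zeta\|^2=1$, so $\|\zeta\|^2\ge1/2$ with probability at least $1/200$. Let $u=(\xi,\eta,\zeta,0)$, conditioned on this event.

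Property (i) holds because $T(\xi,\eta,\zeta)=\|\zeta\|^2$ and $\|u\|\ge1$. At $b+su$, the factor $T$ is a cubic in $s$ with bounded coefficients and leading coefficient at least $1/2$. It is positive once $s$ exceeds an absolute constant, and $p(b+su)$ is bounded for smaller $s$. This proves (ii). For (iii), write
$$\theta^Tu=\theta_1^T\xi+\theta_2^T\eta+T(\xi,\eta,\theta_3).$$
Before conditioning, the spherical tail bound applies to each term, with $\eta$ held fixed in the last. Conditioning multiplies probabilities by at most $200$.

Now let $S_u=\operatorname{conv}(B\cup\{tu\})$. By (iii), we may choose $t=\Theta(\sqrt{n/\log n})$ so that
$$\Pr\{t|\theta^Tu|\ge1\}\le\frac1{4(n^a+1)}\quad\text{for every unit }\theta.$$
Fix the algorithm's random choices and run it on $p$ and $B$. Collect its normalized queries and, if its output $\hat z$ is nonzero, the direction $\hat z/\|\hat z\|$. With probability at least $3/4$ over $u$, all these directions satisfy $t|\theta^Tu|<1$.

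In that event the oracle for $S_u$ gives the same answers, so the output on $S_u$ is again $\hat z$. If $\|\hat z\|>1$, the direction $\hat z/\|\hat z\|$ separates $\hat z$ from $S_u$. Averaging shows that, for some fixed $u$, the output on $S_u$ is infeasible or lies in $B$ with probability at least $3/4$. Hence some point of $B$ has relative ratio $\tau$ on $S_u$.

By (i) and (ii), $v_{\max}\ge t^d/2$ and $-C\le v_{\min}\le0$ on $S_u$. Therefore $\tau\le4Ct^{-d}$. For symmetric bodies, repeat the argument with $p(v)=\|v\|^{2k}$, uniform $u$, and $\operatorname{conv}(B\cup\{\pm tu\})$. $\square$

For quadratic objectives, and for cubic objectives on symmetric bodies, Theorem 5.2 gives the ratio $\Omega(1/n)$ in polynomial time. Theorem 5.7 shows that this is optimal in the oracle model up to a factor $O(\log n)$. In the other cases, the remaining polynomial gap comes entirely from the multilinear problem on the ball in Step 2 of Algorithm 5.1.

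# References

[1] B. Awerbuch and R. Kleinberg, *Online Linear Optimization and Adaptive Routing*, Journal of Computer and System Sciences, 74, 97–114, 2008.

[2] B. Barak, F. G. S. L. Brandão, A. W. Harrow, J. Kelner, D. Steurer, and Y. Zhou, *Hypercontractivity, Sum-of-Squares Proofs, and Their Applications*, STOC 2012; arXiv:1205.4484.

[3] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani, *Weak Decoupling, Polynomial Folds, and Approximate Optimization over the Sphere*, FOCS 2017; arXiv:1611.05998.

[4] V. Bhattiprolu, E. Lee, and A. Naor, *A Framework for Quadratic Form Maximization over Convex Sets through Nonconvex Relaxations*, STOC 2021.

[5] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, *Deterministic and Randomized Polynomial-Time Approximation of Radii*, Mathematika, 48, 63–105, 2001.

[6] L. Demanet and P. Hand, *Scaling Law for Recovering the Sparsest Element in a Subspace*, Information and Inference, 3, 295–309, 2014.

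[7] M. Ghosh, *Random Harmonics and LP Integrality Gaps for Polynomial Optimization on the Sphere*, arXiv:2611.08836, 2026.

[8] E. G. Gilbert, *An Iterative Procedure for Computing the Minimum of a Quadratic Form on a Convex Set*, SIAM Journal on Control, 4, 61–80, 1966.

[9] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[10] S. He, Z. Li, and S. Zhang, *Approximation Algorithms for Homogeneous Polynomial Optimization with Quadratic Constraints*, Mathematical Programming, 125, 353–383, 2010.

[11] S. He, Z. Li, and S. Zhang, *Inhomogeneous Polynomial Optimization over a Convex Set: An Approximation Approach*, Mathematics of Computation, 84, 715–741, 2015.

[12] S. B. Hopkins and S. Tiegel, *Algorithms with Polynomially-Improved Approximation Factors for the $2\to q$ Norm, and Applications*, arXiv:2605.25303, 2026.

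[13] J.-T. Hsieh, P. K. Kothari, L. Pesenti, and L. Trevisan, *New SDP Roundings and Certifiable Approximation for Cubic Optimization*, SODA 2024; arXiv:2310.00393.

[14] F. G. Jeronimo, P. Wu, and H. Xu, *An Argmax Principle for Sum-of-Squares Relaxations on the Sphere*, arXiv:2608.02594, 2026.

[15] L. G. Khachiyan, *Rounding of Polytopes in the Real Number Model of Computation*, Mathematics of Operations Research, 21, 307–320, 1996.

[16] S. Khot and A. Naor, *Linear Equations Modulo 2 and the $L_1$ Diameter of Convex Bodies*, SIAM Journal on Computing, 38, 1448–1463, 2008.

[17] E. de Klerk, M. Laurent, and P. A. Parrilo, *A PTAS for the Minimization of Polynomials of Fixed Degree over the Simplex*, Theoretical Computer Science, 361, 210–225, 2006.

[18] J. B. Lasserre, *Global Optimization with Polynomials and the Problem of Moments*, SIAM Journal on Optimization, 11, 796–817, 2001.

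[19] A. Nemirovski, C. Roos, and T. Terlaky, *On Maximization of Quadratic Form over Intersection of Ellipsoids with Common Center*, Mathematical Programming, 86, 463–473, 1999.

[20] Yu. Nesterov, *Random Walk in a Simplex and Quadratic Optimization over Convex Polytopes*, CORE Discussion Paper 2003/71, 2003.

[21] A. M.-C. So, *Deterministic Approximation Algorithms for Sphere Constrained Homogeneous Polynomial Optimization Problems*, Mathematical Programming, 129, 357–382, 2011.

[22] J. Spencer, *Balancing Games*, Journal of Combinatorial Theory, Series B, 23, 68–74, 1977.

[23] J. Zhen and D. den Hertog, *Computing the Maximum Volume Inscribed Ellipsoid of a Polytopic Projection*, INFORMS Journal on Computing, 30, 31–42, 2018.
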